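# A VARIANCE CRITERION FOR AVERAGED PROJECTED GRADIENT METHODS FOR LIPSCHITZ VARIATIONAL INEQUALITIES UNDER THE MINTY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration that applies the projected gradient map to a fixed convex combination of its earlier outputs, with aperiodic and exponentially decaying weights. Consider the solvable finite-dimensional Lipschitz variational inequalities whose solutions are all Minty solutions; these include the solvable pseudomonotone ones. We prove that small steps give convergence on this whole class if and only if the standard deviation of the lag exceeds its mean. The last six outputs can suffice, while the last five never do. Under strong pseudomonotonicity, the same weights give a linear rate governed by the condition number rather than its square. For the relaxed inertial method of Nwokoye, Okeke and Shehu, with a feasible start and inertial parameter at most one, we find the exact step-size threshold on this class.

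**Keywords.** Mean value iteration; Minty condition; Pseudomonotone operator; Variational inequality.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$ be $L$-Lipschitz continuous. The variational inequality $VI(A,C)$ asks for $x\in C$ with

$$\langle Ax,y-x\rangle\ge 0,\quad \forall y\in C. \tag{1.1}$$

Its solution set $S$ is the fixed point set of the projected gradient map

$$Tx=P_C(x-\lambda Ax),\qquad \lambda>0 .$$

Khanh and Vuong [1] showed that the iterates of $T$ converge linearly if $A$ is $\eta$-strongly pseudomonotone and $\lambda<2\eta/L^2$. Under the same hypotheses, imposed on all of $H$, Nwokoye, Okeke and Shehu [2] proved linear convergence of

$$\begin{cases} y_n=x_n+\delta(x_n-x_{n-1}),\\ x_{n+1}=(1-\gamma)x_n+\gamma Ty_n,\end{cases} \tag{1.2}$$

for $0<\gamma<\frac12$ and $0<\delta<\lambda(2\eta-\lambda L^2)$. Their conditions force $\delta<1$, and their contraction factor is at least $1-\eta^2/L^2$.

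Without strong pseudomonotonicity, the usual remedy is to change the argument of the projection. The methods of Korpelevich [3], Popov [4] and Malitsky [5, 6] use a step

$$P_C(u-\lambda Av) \tag{1.3}$$

with two different points $u$ and $v$, and the methods of [7, 8] combine two values of $A$. The averaged reflected method of Chang, Li and Yang [9] is also of type (1.3), as is the golden ratio algorithm, whose sharp parameter range was found by Soe, Tam and Vetrivel [10]. For unconstrained convex-concave problems, Shugart, Wang and Altschuler [11] obtained convergence from negative momentum together with alternating updates.

Method (1.2) is different, because it leaves $T$ intact. We will see that, when $\gamma(1+\delta)<1$ and the start is feasible, it is an instance of Mann's mean value iteration [12]

$$\begin{cases} y_n=\sum_{k\ge1}p_kw_{n-k},\\ w_n=Ty_n,\qquad n\ge0,\end{cases} \tag{1.4}$$

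where $p_k\ge0$ and $\sum_k p_k=1$. The initial data $(w_j)_{j<0}$ form a bounded sequence in $C$, for instance a constant one. Combettes and Glaudin [13] gave a general convergence theory for mean value and inertial iterations of quasi-nonexpansive maps. The following standard example (compare [14]) shows that $T$ need not be such a map.

**Example 1.1.** Let $C=H=\mathbb C$, viewed as $\mathbb R^2$, and let $Ax=ix$. Then $A$ is monotone and $S=\{0\}$. The map $(1-\gamma)I+\gamma T$ multiplies every norm by $\sqrt{1+\gamma^2\lambda^2}>1$. Hence neither a small step nor a strong relaxation gives convergence.

We ask whether averaging alone can remove this failure, and for which weights. The answer depends on the mean and the variance of the lag,

$$m=\sum_k kp_k,\qquad \sigma^2=\sum_k(k-m)^2p_k .$$

For aperiodic, exponentially decaying weights, we prove that (1.4) with small $\lambda L$ solves all finite-dimensional problems satisfying the Minty condition (M) below exactly when $\sigma>m$. Moreover, the admissible values of $\lambda L$ cannot exceed

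$$\frac{\sigma^2-m^2}{\sigma^2+m^2+m}.$$

For (1.2) with $\delta\le1$, this number, when positive, is the exact threshold. We know of no earlier criterion of this kind for constrained problems.

The proof borrows two ideas. Testing the projection inequality at the next iterate is a device used in [5, 6]. Adding several such tests and estimating the resulting quadratic form is the multiplier method of Zames and Falb [15]; related control-theoretic tools were applied to unconstrained games in [16, 17]. A stabilizing effect of widely spread delays is also known for coupled oscillators [18].

## 2. PRELIMINARIES

**Definition 2.1.** The operator $A$ is called

- (a) *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$;
- (b) *pseudomonotone* if, for $x,y\in C$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;
- (c) *$\eta$-strongly pseudomonotone*, with $\eta>0$, if, for $x,y\in C$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge\eta\|y-x\|^2$.

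The set of *Minty solutions* is
$$S_M=\{x^*\in C:\langle Ay,y-x^*\rangle\ge0\ \ \forall y\in C\}.$$
By continuity, $S_M\subset S$. We use two conditions.

- **(M)** $S=S_M\neq\emptyset$.
- **(W)** If $u_n\in C$, $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$, then $u\in S$.

Every solvable pseudomonotone problem satisfies (M). We also recall the projection inequality

$$\langle u-P_Cu,P_Cu-x\rangle\ge0,\quad \forall u\in H,\ x\in C. \tag{2.1}$$

The next lemma is standard, and we include its short proof.

**Lemma 2.1.** *Condition (W) holds if $\dim H<\infty$, or if $A$ is monotone, or if $A$ is pseudomonotone and sequentially weakly continuous.*

*Proof.* Let $u_n$ and $u$ be as in (W). Then $u\in C$, the sequence $\{Au_n\}$ is bounded, and (2.1) gives

$$\liminf_n\langle Au_n,x-u_n\rangle\ge0,\quad\forall x\in C. \tag{2.2}$$

In the first case, pass to the limit. In the second, (2.2) gives $u\in S_M$.

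In the third case, suppose that $\langle Au,x-u\rangle<0$ for some $x\in C$. Choose $s\in(0,1)$ so that $x'=u+s(x-u)$ satisfies $\langle Ax',x-u\rangle<0$. For large $n$ we have $\langle Ax',u_n-x'\rangle>0$, and hence $\langle Au_n,u_n-x'\rangle\ge0$. Thus
$$\langle Au_n,x-u_n\rangle\le\langle Au_n,x-x'\rangle\to(1-s)\langle Au,x-u\rangle<0,$$
contrary to (2.2). □

**Lemma 2.2** (Opial; see [19]). *Let $K\subset H$ be nonempty. If $\lim_n\|u_n-x\|$ exists for each $x\in K$ and every weak sequential cluster point of $\{u_n\}$ lies in $K$, then $\{u_n\}$ converges weakly to a point of $K$.*

**Definition 2.2.** A *kernel* is a probability distribution $p=(p_k)_{k\ge1}$ such that $\gcd\{k:p_k>0\}=1$ and $p_k=O(\rho^k)$ for some $\rho\in(0,1)$. We fix such a $\rho$ and put $p_0=0$.

For a kernel $p$, write

$$t_j=\sum_{k>j}p_k,\qquad r_j=\sum_{i\ge j}t_i,\qquad F=\frac{\sigma^2-m^2}2,\qquad R=\frac{\sigma^2+m^2+m}2 .$$

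Then $t_j$ and $r_j$ are $O(\rho^j)$, and

$$\sum_{j\ge0}t_j=m,\qquad\sum_{j\ge0}r_j=R,\qquad F=R-m^2-\frac m2. \tag{2.3}$$

For a real sequence $(f_j)_{j\ge0}$ and a two-sided sequence $u$ that is bounded on the negative integers, put $(f*u)_n=\sum_{j\ge0}f_ju_{n-j}$.

**Lemma 2.3.** *Let $f_j=O(\rho^j)$. There is a constant $c_f$ such that, for all $N\ge1$,*

- (i) $\displaystyle\sum_{n=1}^N\sum_{j\ge0}|f_j|\,\|u_{n-j}\|^2\le\|f\|_1\sum_{n=1}^N\|u_n\|^2+c_f\sum_{j\ge0}\rho^j\|u_{-j}\|^2$;
- (ii) $\displaystyle\sum_{n=1}^N\|(f*u)_n\|^2\le\|f\|_1^2\sum_{n=1}^N\|u_n\|^2+c_f\sum_{j\ge0}\rho^j\|u_{-j}\|^2$.

*Moreover, with $\tilde f_j=\sum_{i>j}f_i=O(\rho^j)$,*

- (iii) $\displaystyle (f*u)_n=\Big(\sum_jf_j\Big)u_n-\sum_{j\ge0}\tilde f_j(u_{n-j}-u_{n-j-1})$.

*Proof.* On the left of (i), the coefficient of $\|u_n\|^2$ is at most $\|f\|_1$ for $n\ge1$, and that of $\|u_{-j}\|^2$ is at most $\sum_{i>j}|f_i|$. Part (ii) follows from (i) and the Cauchy–Schwarz inequality. Part (iii) is summation by parts. □

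**Definition 2.3.** The *threshold* $\Lambda(p)$ is the supremum of those $\ell>0$ with the following property: whenever $\dim H<\infty$, (M) holds and $\lambda L\le\ell$, every sequence generated by (1.4) converges to a solution. If there is no such $\ell$, we put $\Lambda(p)=0$.

## 3. MAIN RESULTS

We begin with the convergence theorem.

**Theorem 3.1.** *Let $p$ be a kernel with $\sigma>m$. There is $\ell_0\in(0,1)$, depending only on $p$, such that the following statements hold for (1.4) whenever $S_M\ne\emptyset$ and $\lambda L<\ell_0$.*

- (i) *The iterates are bounded and $\sum_n\|y_n-Ty_n\|^2<\infty$.*
- (ii) *If (M) and (W) hold, then $\{y_n\}$ and $\{w_n\}$ converge weakly to the same point of $S$.*
- (iii) *If $A$ is $\eta$-strongly pseudomonotone with solution $x^*$, then*
$$\|y_n-x^*\|\le K\exp\big(-c_0\min\{1,\lambda\eta\}\,n\big),$$
*where $K$ is independent of $n$, and $c_0>0$ depends only on $p$ and $\lambda L$.*

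*Proof.* Put $\ell=\lambda L$. The letter $c$ denotes positive constants that depend only on $p$ and $\ell$. Fix $x^*\in S_M$. Then

$$\langle Ay,y-x^*\rangle\ge\eta\|y-x^*\|^2,\quad\forall y\in C, \tag{3.1}$$

where we take $\eta=0$ in (i) and (ii).

Define $y_n$ for negative $n$ also by the first line of (1.4). For all integers $n$, set

$$d_n=w_n-w_{n-1},\quad g_n=w_n-y_n,\quad z_n=\frac1m\sum_{j\ge0}t_jw_{n-1-j},\quad b_n=m(w_n-z_n).$$

The points $y_n$ and $z_n$ lie in $C$. Writing each $w_n-w_{n-k}$ as a sum of increments gives

$$g=t*d,\qquad b=r*d,\qquad y_n-y_{n-1}=(p*d)_n, \tag{3.2}$$

$$m(z_n-z_{n-1})=g_{n-1},\qquad b_n-b_{n-1}=md_n-g_{n-1}. \tag{3.3}$$

For $n\ge0$, put $\nu_n=-g_n-\lambda Ay_n$. By (2.1),

$$\langle\nu_n,w_n-x\rangle\ge0,\quad\forall x\in C. \tag{3.4}$$

Taking $x=z_n$ shows that both terms of

$$V_n=\frac m2\|z_n-x^*\|^2+\langle\nu_n,b_n\rangle$$

are nonnegative.

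*Step 1: two inequalities for one iteration.* Let $n\ge1$. Apply (3.4) at index $n-1$ with $x=x^*$, and add $m$ times the same inequality with $x=w_n$. By (3.3),

$$0\le\langle\nu_{n-1},w_{n-1}-x^*-md_n\rangle=\langle\nu_{n-1},y_{n-1}-x^*-(b_n-b_{n-1})\rangle .$$

Together with (3.1), this yields

$$\langle\nu_{n-1},b_n-b_{n-1}\rangle\le-\langle g_{n-1},y_{n-1}-x^*\rangle-\lambda\eta\|y_{n-1}-x^*\|^2. \tag{3.5}$$

Lipschitz continuity gives

$$\langle\nu_n-\nu_{n-1},b_n\rangle\le-\langle g_n-g_{n-1},b_n\rangle+\ell\|y_n-y_{n-1}\|\|b_n\|. \tag{3.6}$$

Since $y_{n-1}=z_{n-1}+b_{n-1}/m-g_{n-1}$, it follows from (3.3) that

$$\begin{aligned}\langle g_{n-1},y_{n-1}-x^*\rangle={}&\frac m2\big(\|z_n-x^*\|^2-\|z_{n-1}-x^*\|^2\big)\\&+\frac1m\langle g_{n-1},b_{n-1}\rangle-\Big(1+\frac1{2m}\Big)\|g_{n-1}\|^2 .\end{aligned}$$

Adding (3.5) and (3.6), we therefore obtain

$$V_n-V_{n-1}+q_n+\lambda\eta\|y_{n-1}-x^*\|^2\le\ell\|y_n-y_{n-1}\|\|b_n\|, \tag{3.7}$$

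where

$$q_n=\langle g_n-g_{n-1},b_n\rangle+\frac1m\langle g_{n-1},b_{n-1}\rangle-\Big(1+\frac1{2m}\Big)\|g_{n-1}\|^2 .$$

Also, (3.4) implies $\langle\nu_n-\nu_{n-1},d_n\rangle\ge0$, so that

$$\langle g_n-g_{n-1},d_n\rangle\le\ell\|y_n-y_{n-1}\|\|d_n\|. \tag{3.8}$$

*Step 2: the role of the variance.* Let $D=\sum_{j\ge0}\rho^j\|d_{-j}\|^2$. We claim that there are $F'\in(0,F]$ and $h\ge0$, depending only on $p$, such that for all $N\ge1$,

$$\sum_{n=1}^N\big(q_n+h\langle g_n-g_{n-1},d_n\rangle\big)\ge F'\sum_{n=1}^N\|d_n\|^2-cD. \tag{3.9}$$

Put $e_n=d_n-d_{n-1}$. By (3.2), (2.3) and Lemma 2.3(iii), each of

$$g_n-g_{n-1},\qquad g_{n-1}-md_n,\qquad b_n-Rd_n,\qquad b_{n-1}-Rd_n$$

has the form $(f*e)_n$ with $f_j=O(\rho^j)$. Substituting, we find that $q_n$ is the sum of
$$(R-m^2-m/2)\|d_n\|^2=F\|d_n\|^2$$
and finitely many inner products, each having at least one factor of this form. Since $F>0$, Young's inequality and Lemma 2.3(ii) give $c_1=c_1(p)$ with

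$$\sum_{n=1}^Nq_n\ge\frac F2\sum_{n=1}^N\|d_n\|^2-c_1\sum_{n=1}^N\|e_n\|^2-cD. \tag{3.10}$$

Next, $g_n-g_{n-1}=\sum_kp_k(d_n-d_{n-k})$, and hence

$$2\langle g_n-g_{n-1},d_n\rangle=\|d_n\|^2-\sum_kp_k\|d_{n-k}\|^2+\sum_kp_k\|d_n-d_{n-k}\|^2 .$$

Lemma 2.3(i) now gives

$$\sum_{n=1}^N\sum_kp_k\|d_n-d_{n-k}\|^2\le2\sum_{n=1}^N\langle g_n-g_{n-1},d_n\rangle+cD. \tag{3.11}$$

Choose a finite subset $I$ of the support of $p$ with greatest common divisor one. The polynomials $1-X^k$, $k\in I$, have greatest common divisor $1-X$. Thus
$$1-X=\sum_{k\in I}U_k(X)(1-X^k)$$
for some real polynomials $U_k$. Substitute the backward shift for $X$ and apply this identity to $d$. It expresses $e$ as a sum of finite convolutions of the sequences $(d_n-d_{n-k})_n$, $k\in I$. By Lemma 2.3(ii) and (3.11), there is $c_2=c_2(p)$ with

$$\sum_{n=1}^N\|e_n\|^2\le c_2\sum_{n=1}^N\langle g_n-g_{n-1},d_n\rangle+cD .$$

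Combining this with (3.10) proves (3.9), with $F'=F/2$ and $h=c_1c_2$.

The rest of the proof is valid for any $F'\in(0,F]$ and $h\ge0$ satisfying (3.9), with

$$\ell_0=\frac{F'}{R+h}<1. \tag{3.12}$$

*Step 3: convergence.* We have

$$\|y_n-y_{n-1}\|(\|b_n\|+h\|d_n\|)\le\frac{R+h}2\|y_n-y_{n-1}\|^2+\frac{\|b_n\|^2}{2R}+\frac h2\|d_n\|^2 .$$

By (3.2) and Lemma 2.3(ii), the sum of the right side over $1\le n\le N$ is at most $(R+h)\sum_{n=1}^N\|d_n\|^2+cD$. Add $h$ times (3.8) to (3.7), sum over $n$, and use (3.9). We get

$$V_N+\big(F'-\ell(R+h)\big)\sum_{n=1}^N\|d_n\|^2+\lambda\eta\sum_{n=0}^{N-1}\|y_n-x^*\|^2\le V_0+cD. \tag{3.13}$$

Since $\ell<\ell_0$, the sequence $\{z_n\}$ is bounded and $\sum_{n\ge1}\|d_n\|^2<\infty$. By (3.2), the sequences $g_n$, $b_n$ and $y_n-y_{n-1}$, $n\ge0$, are square summable. As $g_n=Ty_n-y_n$ and $b_n=m(w_n-z_n)$, this proves (i).

It also shows that $q_n$ and the right side of (3.7) are absolutely summable. Since $V_n\ge0$, it follows from (3.7) that $V_n$ converges. Now $\{\nu_n\}$ is bounded, $b_n\to0$ and $y_n-z_n\to0$. Hence $\lim_n\|y_n-x^*\|$ exists for every $x^*\in S_M$. Under (M) and (W), all weak sequential cluster points of $\{y_n\}$ lie in $S_M$, and Lemma 2.2 gives (ii).

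*Step 4: the linear rate.* Let $\theta=\min\{1,\lambda\eta\}>0$, and put

$$\pi_n=\lambda\langle Ax^*,w_n-x^*\rangle\ge0,\qquad a_n=\|w_n-x^*\|^2+\pi_n,\qquad E_n=\sum_{j\ge0}\rho^ja_{n-j}.$$

For $n\ge0$, both $\|\nu_n+\lambda Ax^*\|$ and $\|w_n-x^*\|$ are at most $\|g_n\|+\|y_n-x^*\|$. By (3.4), $\pi_n\le\langle\nu_n+\lambda Ax^*,w_n-x^*\rangle$. Therefore

$$a_n\le4\big(\|g_n\|^2+\|y_n-x^*\|^2\big),\quad n\ge0. \tag{3.14}$$

By the Cauchy–Schwarz inequality, $D$ and the squared norms of $g_0$, $b_0$, $y_0-x^*$ and $z_0-x^*$ are at most $cE_0$. Furthermore,

$$\langle\nu_0,b_0\rangle=\langle\nu_0+\lambda Ax^*,b_0\rangle+\sum_{j\ge0}t_j(\pi_{-1-j}-\pi_0)\le cE_0 .$$

So the right side of (3.13) is at most $cE_0$. Using (3.13), (3.14), Lemma 2.3(ii) and $y_n=z_n+b_n/m-g_n$, we obtain
$$\sup_{n\ge0}a_n\le cE_0,\qquad \sum_{n\ge0}a_n\le cE_0/\theta .$$
Since $E_n=\rho E_{n-1}+a_n$, the same bounds hold for $E_n$.

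The iteration may be restarted at any index $k\ge0$, with $(w_j)_{j<k}$ as initial data. Hence, for one constant $c\ge1$,

$$\sup_{n\ge k}E_n\le cE_k,\qquad\sum_{n\ge k}E_n\le\frac c\theta E_k,\qquad\forall k\ge0 .$$

For every integer $J\ge1$, it follows that
$$JE_{k+J}\le c\sum_{n=k+1}^{k+J}E_n\le\frac{c^2}\theta E_k .$$
The choice $J=\lceil2c^2/\theta\rceil$ gives $E_{k+J}\le E_k/2$. Thus $E_n\le c\,2^{-\lfloor n/J\rfloor}E_0$. Since $\|y_n-x^*\|^2$ is at most a constant multiple of $E_n$, (iii) follows. □

Next we show that the variance condition is needed, and that it limits the step size.

**Theorem 3.2.** *Let $p$ be a kernel and let $\lambda,L>0$.*

- (i) *If $\lambda L>F/R$, there are a polytope $C\subset\mathbb R^3$ and an $L$-Lipschitz operator $A$ with $S=S_M=\{0\}$ for which (1.4) has a nonconstant periodic orbit.*
- (ii) *If $\sigma<m$, there is a linear monotone $L$-Lipschitz operator on $C=\mathbb R^2$ for which (1.4) has an unbounded orbit.*

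*Proof.* For small $\omega>0$, let $\phi=\sum_kp_ke^{-ik\omega}$. Taylor expansion gives
$$|\phi|^2=1-\sigma^2\omega^2+O(\omega^4),\qquad \operatorname{Re}\phi=1-\tfrac12(\sigma^2+m^2)\omega^2+O(\omega^4).$$
Hence

$$\operatorname{Re}\phi-|\phi|^2=F\omega^2+O(\omega^4). \tag{3.15}$$

(i) Choose $\tau$ with $\max\{0,F/R\}<\tau<\lambda L$, and put

$$\mu=\frac{\phi-1-\tau e^{i\omega/2}}{\phi},\qquad\varepsilon=\tau\cos\frac\omega2+|\phi|^2\operatorname{Re}\mu .$$

As $\omega\to0$, we have $\mu\to-\tau$ and

$$\varepsilon=|\phi|^2-\operatorname{Re}\phi+\tau\sum_kp_k\Big(\cos\frac\omega2-\cos\frac{(2k+1)\omega}2\Big)=(\tau R-F)\omega^2+O(\omega^4).$$

Fix $\omega=2\pi/N$, with the integer $N\ge3$ so large that $|\mu|<\lambda L$ and $\varepsilon>0$.

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For $a>0$, let $C$ be the pyramid with apex $0$ and base vertices $w_n=(e^{in\omega},a)$, $n\in\mathbb Z$. Its points $(\zeta,s)$ satisfy $|\zeta|\le s/a$. Define $A0=0$ and

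$$\lambda A(\zeta,s)=\Big(\mu\zeta,\ \frac{\varepsilon s}{a^2}-\frac{|\zeta|^2}{s}\operatorname{Re}\mu\Big),\qquad s>0 .$$

The second component is continuous at $0$. On the convex set $C\setminus\{0\}$, its gradient has norm at most $\varepsilon/a^2+|\mu|(2/a+1/a^2)$. Thus $A$ is $L$-Lipschitz for large $a$. Moreover, for $x=(\zeta,s)\in C\setminus\{0\}$,
$$\lambda\langle Ax,x\rangle=\varepsilon s^2/a^2>0 .$$
Therefore $S=S_M=\{0\}$.

The averages of the base vertices are $y_n=\sum_kp_kw_{n-k}=(\phi e^{in\omega},a)$, and

$$\nu_n:=y_n-\lambda Ay_n-w_n=\tau\Big(e^{i(n+1/2)\omega},\,-\frac1a\cos\frac\omega2\Big).$$

For every integer $j$,

$$\langle\nu_n,w_j\rangle=\tau\Big(\cos\frac{(2j-2n-1)\omega}2-\cos\frac\omega2\Big)\le0,$$

with equality for $j=n$. Consequently $\langle\nu_n,x-w_n\rangle\le0$ at all vertices of $C$, including the apex, and hence on $C$. This means that $w_n=Ty_n$, so $\{w_n\}$ is a periodic orbit of (1.4).

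(ii) By (3.15),

$$\operatorname{Re}\phi<|\phi|^2\quad\text{for all small }\omega>0, \tag{3.16}$$

and we use the hypothesis only through (3.16). The function $\chi(\zeta)=1/\sum_kp_ke^{-k\zeta}$ is holomorphic near $0$, with $\chi(\zeta)=1+m\zeta+O(|\zeta|^2)$. For small $\omega>0$,
$$\operatorname{Re}\chi(i\omega)<1<\operatorname{Re}\chi(\omega+i\omega).$$
So there is $\zeta_0=s+i\omega$, with $0<s<\omega$, such that $\chi(\zeta_0)=1+i\alpha$ for a real $\alpha=m\omega+O(\omega^2)$. Take $\omega$ so small that $0<\alpha\le\lambda L$.

On $C=\mathbb C$, let $\lambda Ax=-i\alpha x$. This operator is monotone and $L$-Lipschitz, and $T=\chi(\zeta_0)I$. The sequence $w_n=e^{n\zeta_0}$ satisfies (1.4), is bounded for $n<0$, and is unbounded as $n\to\infty$. □

**Corollary 3.1.** *A kernel satisfies $\Lambda(p)>0$ if and only if $\sigma>m$. In that case,*

$$\Lambda(p)\le\frac{\sigma^2-m^2}{\sigma^2+m^2+m}.$$

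*Proof.* Combine Lemma 2.1, Theorem 3.1(ii) and Theorem 3.2(i). □

**Corollary 3.2.** *There is an absolute constant $\ell_0>0$ such that, for $\lambda L<\ell_0$ and any $y_0,\dots,y_5\in C$, the iteration*

$$y_{n+1}=\tfrac67\,Ty_n+\tfrac17\,Ty_{n-5}$$

*converges to a solution of every finite-dimensional problem satisfying (M). In contrast, for any fixed convex combination of $Ty_n,\dots,Ty_{n-4}$ and any $\lambda,L>0$, the corresponding iteration has an unbounded orbit for some linear monotone $L$-Lipschitz operator on $\mathbb R^2$.*

*Proof.* For $p_1=6/7$ and $p_6=1/7$, we have $\sigma^2=150/49>144/49=m^2$. If $p$ is supported in $\{1,\dots,5\}$, then $\sum_kp_k(k-1)(5-k)\ge0$. Hence
$$\sigma^2\le(m-1)(5-m)<m^2,$$
because $2m^2-6m+5>0$. Apply Theorem 3.2(ii), whose proof does not use aperiodicity. □

We now return to (1.2), run for $n\ge0$. Call its start *feasible* if $x_{-1}\in C$ and $x_0\in(1-\gamma)x_{-1}+\gamma C$. For example, $x_0=x_{-1}\in C$ is a feasible start.

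**Theorem 3.3.** *Let $\gamma,\delta>0$ and $\gamma(1+\delta)<1$. Consider (1.2) with feasible starts, and put*
$$\Delta=2\delta-1-\gamma\delta(2\delta+1).$$

- (i) *If $\Delta\le0$, then for all $\lambda,L>0$ the method has an unbounded orbit for some linear monotone $L$-Lipschitz operator on $\mathbb R^2$.*
- (ii) *If $\Delta>0$, then Theorem 3.1 applies to the method, and its parts (ii) and (iii) also hold for $\{x_n\}$.*
- (iii) *If $\Delta>0$ and $\delta\le1$, then one can take*
$$\ell_0=\frac{\gamma\big(2\delta-1-\gamma\delta(2\delta+1)\big)}{2(1-\gamma\delta-\gamma^2\delta)}. \tag{3.17}$$
*This value is exact: whenever $\lambda L>\ell_0$, the method has a nonconstant periodic orbit on some problem in $\mathbb R^3$ satisfying (M).*

*Proof.* Put $\rho=1-\gamma$ and $\beta=\gamma\delta$. Given a feasible start, define $w_{-1}\in C$ by $x_0=\rho x_{-1}+\gamma w_{-1}$. Let $w_j=x_{-1}$ for $j\le-2$ and $w_n=Ty_n$ for $n\ge0$. By induction,

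$$x_n=\gamma\sum_{k\ge1}\rho^{k-1}w_{n-k}, \tag{3.18}$$

and (1.4) holds with the kernel

$$p_1=\gamma+\beta,\qquad p_k=\gamma(\rho-\beta)\rho^{k-2}\quad(k\ge2).$$

Conversely, (3.18) turns every orbit of (1.4) with this kernel into an orbit of (1.2) with a feasible start. Here $t_0=1$ and $t_j=(\rho-\beta)\rho^{j-1}$ for $j\ge1$. By (2.3),

$$\gamma m=1-\beta,\qquad\gamma R=m-\beta,\qquad2\gamma F=2m\beta-1-\beta=\Delta. \tag{3.19}$$

(i) With $X=e^{-i\omega}$, we have $\phi=X(\gamma+\beta-\beta X)/(1-\rho X)$. Direct expansion gives

$$|1-\rho X|^2\big(\operatorname{Re}\phi-|\phi|^2\big)=(1-\cos\omega)\big(\gamma\Delta-2\beta(1-\cos\omega)\big).$$

Thus (3.16) holds whenever $\Delta\le0$, and the proof of Theorem 3.2(ii) applies. Since $\gamma w_n=x_{n+1}-\rho x_n$, the sequence $\{x_n\}$ is unbounded.

(ii) By (3.19), $\Delta>0$ means $\sigma>m$. Define $x_n$ for all integers by (3.18), and put
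$$v_n=w_n-x_n=\sum_{j\ge0}\rho^jd_{n-j}.$$
In Step 3 of the proof of Theorem 3.1 we have $v_n\to0$, and in Step 4 we have $\|x_n-x^*\|^2\le cE_n$. So both conclusions pass to $\{x_n\}$.

(iii) By (3.19), the number (3.17) equals $F/R$. The periodic orbit therefore comes from Theorem 3.2(i). In view of (3.12), it remains to prove (3.9) with $F'=F$ and $h=0$.

Comparing coefficients in (3.2), we find

$$d_n=v_n-\rho v_{n-1},\qquad g_n=v_n-\beta v_{n-1},\qquad b_n=mv_n-\beta v_{n-1}.$$

Define
$$\Psi_n=\alpha_1\|v_n\|^2-2\alpha_2\langle v_n,v_{n-1}\rangle+\alpha_3\|v_{n-1}\|^2,$$
where

$$\alpha_1=m+1+\beta-\beta^2,\qquad\alpha_2=\beta(2m+1-\beta),\qquad\alpha_3=\beta\Big(m+2\beta-\frac\beta m\Big).$$

Also set

$$\kappa=m-1-\beta+\beta^2-m\beta-2F=\beta^2+(1-\delta)\Big(\frac2\gamma-2\delta-1-\beta\Big).$$

Then

$$2\big(q_n-F\|d_n\|^2\big)=\Psi_n-\Psi_{n-1}+m\beta\|v_n-2v_{n-1}+v_{n-2}\|^2+\kappa\|v_n-v_{n-1}\|^2. \tag{3.20}$$

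Indeed, by (3.19), both sides have the following coefficients.

| Term | Coefficient |
|---|---|
| $\langle v_n,v_n\rangle$ | $2m-2F$ |
| $\langle v_n,v_{n-1}\rangle$ | $4\rho F-2(m+\beta+m\beta)$ |
| $\langle v_n,v_{n-2}\rangle$ | $2m\beta$ |
| $\langle v_{n-1},v_{n-1}\rangle$ | $2\beta(1+\beta)-1/m-2\rho^2F$ |
| $\langle v_{n-1},v_{n-2}\rangle$ | $2\beta(1-\beta)$ |
| $\langle v_{n-2},v_{n-2}\rangle$ | $\beta^2/m-2\beta^2$ |

We check the signs. Since $\Delta>0$ and $\delta\le1$,
$$\frac{1+\beta}2<m\beta=\delta(1-\beta)\le1-\beta .$$
It follows that $\beta<1/3$, $m>2$, $\beta\le1/(m+1)$ and $\gamma<1/2$. In particular, $\kappa\ge0$.

Next, $\alpha_1\ge m+1$ and $\alpha_3\ge\beta^2(m/\beta+3/2)$. Hence

$$\frac{\alpha_1\alpha_3-\alpha_2^2}{\beta^2}\ge(m+1)\Big(\frac m\beta+\frac32\Big)-(2m+1-\beta)^2 .$$

For fixed $m>2$, the right side decreases in $\beta\in(0,1/(m+1)]$, because its derivative is at most $-m(m+1)^3+2(2m+1)<0$. At $\beta=1/(m+1)$ it is at least

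$$(m+1)\Big(m^2+m+\frac32\Big)-(2m+1)^2+3=(m-2)\Big(m^2-\frac32\Big)+\frac12>0 .$$

Thus $\Psi_n\ge0$. Summing (3.20) and using $\Psi_0\le cD$, we obtain

$$\sum_{n=1}^Nq_n\ge F\sum_{n=1}^N\|d_n\|^2-cD,$$

which is the required form of (3.9). □

**Remark 3.1.** Theorem 3.3 determines the threshold for every pair $(\gamma,\delta)$ with $0<\gamma<\frac12$ and $0<\delta\le1$, and so for every pair allowed in [2]. For example, the threshold for $\gamma=1/5$ and $\delta=1$ is $1/19$. With these parameters and $\lambda=1/(20L)$, method (1.2) solves every solvable finite-dimensional Lipschitz pseudomonotone problem from a feasible start.

If $A$ is $\eta$-strongly pseudomonotone with $\eta\le L$, the same parameters give the rate $\exp(-cn\eta/L)$ in any Hilbert space, where $c>0$ is an absolute constant. No knowledge of $\eta$ is needed. This improves the order $\eta^2/L^2$ of [1, 2] to the order known for operator extrapolation [8], using only evaluations of $T$. The admissible steps are small, so we claim no practical advantage over the methods of [3–10].

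**Remark 3.2.** The operator in Theorem 3.2(i) satisfies (M), but we do not claim that it is pseudomonotone. On the smaller pseudomonotone class, our results show that $\sigma>m$ is sufficient and $\sigma\ge m$ is necessary. The case $\sigma=m$ is settled there only for (1.2), and the best step size for that class is not determined. We also leave open the endpoint $\lambda L=\ell_0$ in Theorem 3.3(iii).
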